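\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\grad}{grad}

\begin{document}

\title{A Short Convergence Proof for Riemannian\\ Inexact Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Talwar, Kupinski and Jalilzadeh derived an $\mathcal O(1/K)$ rate for Riemannian gradient descent with inexact gradients from a one-step descent inequality. We prove that inequality by showing that a single function on $[0,1]$ attains its minimum at the right endpoint. The proof needs no Young's inequality, polarization identity, parallel transport or auxiliary lemma. It gives a smaller error coefficient and at least doubles the admissible step size. It also covers steps that cross the cut locus, which the theorem permits but the original argument does not treat. A one-line calculation is already known when smoothness is assumed along the entire step, and we do not shorten it. The simplification concerns the theorem under its stated hypotheses, where that calculation alone is insufficient.
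\end{abstract}

\section{Introduction}\label{sec:intro}

Classifying high-dimensional images from few training samples often begins with a linear compression of the data. The quality of the compression depends only on the row space of the compressing matrix, so the best one is sought on a Grassmann manifold. Since the class covariances are estimated, the gradient of the figure of merit is known only approximately. This led Talwar, Kupinski and Jalilzadeh \cite{TKJ} to the general problem
\[
\min_{x\in\mathcal M} f(x),
\]
with $\mathcal M$ a Riemannian manifold and $f$ smooth but possibly nonconvex, and to the Riemannian Inexact Gradient Descent (RiGD) iteration
\[
x_{k+1}=\Exp_{x_k}(-\eta_k\Delta_k).
\]
Here $\Delta_k$ is a tangent vector approximating $g_k:=\grad f(x_k)$, with error $e_k:=g_k-\Delta_k$. Their main result \cite[Theorem~1]{TKJ} states that, if $f$ is $L$-smooth and $\eta_k\le\alpha_k/(1+2\alpha_kL)$ for some $\alpha_k>0$, then
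\begin{equation}\label{eq:original}
\frac{\eta_k}{2}\|g_k\|^2\le f(x_k)-f(x_{k+1})+\Big(\frac{\alpha_k}{2}+L\eta_k^2\Big)\|e_k\|^2 .
\end{equation}
Convergence rates follow by summation. This note gives a short and complete proof of \eqref{eq:original}.

\subsection{Related work}\label{sec:related}

The proof in \cite{TKJ} starts from the whole-step bound
\begin{equation}\label{eq:whole}
f(x_{k+1})\le f(x_k)-\eta_k\langle g_k,\Delta_k\rangle+\frac{L\eta_k^2}{2}\|\Delta_k\|^2
\end{equation}
and applies Young's inequality twice. The shortest route from \eqref{eq:whole} that we know is to replace $L$ by $1/\eta_k\ge L$ and complete the square:
\begin{equation}\label{eq:square}
f(x_{k+1})-f(x_k)\le-\eta_k\langle g_k,\Delta_k\rangle+\frac{\eta_k}{2}\|\Delta_k\|^2
=\frac{\eta_k}{2}\big(\|e_k\|^2-\|g_k\|^2\big).
\end{equation}
In Euclidean space this estimate appears in Friedlander and Schmidt \cite{FS} for $\eta_k=1/L$, and for general steps in Ajalloeian and Stich \cite[Section~4.1]{AS} and Li et al.\ \cite[Lemma~2]{PAGE}. Li, Balasubramanian and Ma \cite[Appendix~B]{LBM} use it on manifolds. These works are the closest to ours, and the constants in Theorem~\ref{th:main} are those of \eqref{eq:square}.

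On a manifold, however, \eqref{eq:whole} requires justification. Boumal, Absil and Cartis \cite{BAC} and Zhou et al.\ \cite{ZDWP} take a bound of this form as a hypothesis. It also follows if the gradient is Lipschitz under parallel transport (see \cite[Section~2]{BAC}), which \cite{TKJ} does not assume. The hypothesis of \cite[Theorem~1]{TKJ} is a one-sided bound written with $\Exp^{-1}$, and \eqref{eq:whole} is obtained there by substituting
\begin{equation}\label{eq:log}
\Exp_{x_k}^{-1}(x_{k+1})=-\eta_k\Delta_k,\qquad d(x_k,x_{k+1})=\eta_k\|\Delta_k\|.
\end{equation}
These identities are valid when geodesics between points are unique, the setting in which Demidovich, Malinovsky and Richt\'arik \cite{DMR} introduce $\Exp^{-1}$ for their analysis of Riemannian gradient estimators. They can fail on the Grassmannian (Section~\ref{sec:grass}).

The gap has a routine repair, because a differentiable function of one variable that lies locally below its tangents is concave; see \cite{Young} for results of this kind. A complete proof from known ingredients thus has two stages: establish \eqref{eq:whole} by a local-to-global argument, then carry out \eqref{eq:square}. We use the classical device for the first stage, which is to examine a minimum point. Our observation is that, for a suitable function, this device yields the theorem directly, so the second stage disappears. We have not seen this arrangement elsewhere.

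\subsection{Contribution}

\begin{itemize}
\item \textbf{One-Stage Proof:} The descent inequality is the statement $h(1)\le h(0)$ for one explicit function $h$. The only nontrivial analytic facts needed are that a continuous function attains its minimum on $[0,1]$ and that the derivative vanishes at an interior minimum.
\item \textbf{Full Generality:} Smoothness is applied only to arbitrarily short geodesic arcs. No restriction on the error, the curvature or the injectivity radius is needed.
\item \textbf{Rates and Bounded Iterates:} The deterministic rates, the stochastic extension and the boundedness theorem of \cite[Section~3]{TKJ} each follow in a few lines.
\end{itemize}

Section~\ref{sec:prelim} fixes the notation and assumptions. Section~\ref{sec:main} contains the proof and its consequences, and Section~\ref{sec:grass} gives an example on the Grassmannian. The line search variant and the experiments of \cite{TKJ} are not revisited.

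\section{Mathematical preliminaries}\label{sec:prelim}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm on the tangent space $\mathcal T_x\mathcal M$, and $d$ for the Riemannian distance. If $\Exp_x(v)$ is defined, then $\gamma(t)=\Exp_x(tv)$, $0\le t\le1$, is a geodesic of constant speed $\|v\|$. Short arcs of a geodesic are minimizing: for each $t\in[0,1)$ and all sufficiently small $s>0$,
\begin{equation}\label{eq:short}
\Exp_{\gamma(t)}^{-1}\big(\gamma(t+s)\big)=s\gamma'(t),\qquad d\big(\gamma(t),\gamma(t+s)\big)=s\|v\|.
\end{equation}
For differentiable $f$, the definition of the gradient gives
\[
(f\circ\gamma)'(t)=\langle\grad f(\gamma(t)),\gamma'(t)\rangle .
\]

\subsection{Assumptions}

\begin{assumption}[Smoothness]\label{as:smooth}
The function $f:\mathcal M\to\mathbb R$ is differentiable, and there is $L>0$ such that
\[
f(y)\le f(x)+\langle\grad f(x),\Exp_x^{-1}(y)\rangle+\frac L2d^2(x,y)
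\]
for every $x\in\mathcal M$ and every $y$ in some neighborhood of $x$.
\end{assumption}

Assumption~1 of \cite{TKJ} asks for this inequality for all $x$ and $y$. It therefore implies ours, however $\Exp^{-1}$ is interpreted at distant points.

\begin{assumption}[Lower Bound]\label{as:lower}
The infimum $f^*:=\inf_{\mathcal M}f$ is finite.
\end{assumption}

This follows from Assumption~3 of \cite{TKJ}, since a minimizer over a nonempty sublevel set is a global minimizer. We need it only for the rates.

\section{Algorithm and Theoretical Guarantees}\label{sec:main}

Algorithm~\ref{alg} recalls RiGD. In \cite{TKJ}, $\Delta_k$ is the tangent projection of an inexact gradient computed in an ambient space. The analysis below applies to any tangent vector. As in \cite{TKJ}, the iterates are understood to be defined, which is automatic if $\mathcal M$ is complete.

\begin{algorithm}[htbp]
\caption{RiGD \cite{TKJ}}\label{alg}
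\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0\in\mathcal M$ and step sizes $\eta_k>0$
\FOR{$k=0,\dots,K-1$}
\STATE Obtain an approximation $\Delta_k\in\mathcal T_{x_k}\mathcal M$ of $g_k=\grad f(x_k)$
\STATE $x_{k+1}\leftarrow\Exp_{x_k}(-\eta_k\Delta_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:smooth} hold, let $\{x_k\}$ be produced by Algorithm~\ref{alg}, and put $e_k=g_k-\Delta_k$. If $\eta_k\le1/L$, then
\begin{equation}\label{eq:main}
f(x_{k+1})-\frac{\eta_k}{2}\|e_k\|^2\le f(x_k)-\frac{\eta_k}{2}\|g_k\|^2 .
\end{equation}
In particular, \eqref{eq:original} holds whenever $\alpha_k>0$ and $\eta_k\le\alpha_k/(1+2\alpha_kL)$.
\end{theorem}

\begin{proof}
Drop the index $k$, let $\gamma(t)=\Exp_x(-t\eta\Delta)$, and set
\[
h(t)=f(\gamma(t))-\frac\eta2\|g-t\Delta\|^2,\qquad 0\le t\le1 .
\]
Then \eqref{eq:main} reads $h(1)\le h(0)$. Both terms of $h$ have derivative $-\eta\langle g,\Delta\rangle$ at $0$, so $h'(0)=0$.

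Let $\tau$ be the largest minimizer of $h$ on $[0,1]$, and suppose $\tau<1$. Whether $\tau$ is $0$ or an interior point, $h'(\tau)=0$. For small $s>0$, apply Assumption~\ref{as:smooth} and \eqref{eq:short} to the first term of $h$. The second term is a quadratic in $t$, so we obtain
\[
h(\tau+s)\le h(\tau)+sh'(\tau)+\frac{s^2}{2}(L\eta^2-\eta)\|\Delta\|^2\le h(\tau).
\]
Thus $\tau+s$ is a larger minimizer, a contradiction. Hence $\tau=1$ and $h(1)\le h(0)$.

Finally, $\eta\le\alpha/(1+2\alpha L)$ implies $\eta\le1/(2L)$ and $\eta\le\alpha$, so \eqref{eq:main} gives \eqref{eq:original}.
\end{proof}

\begin{remark}[Sharpness]
Take $f(x)=Lx^2/2$ on $\mathbb R$. For $\eta_k=1/L$, equality holds in \eqref{eq:main} for every $\Delta_k$. For $\eta_k>1/L$, $e_k=0$ and $x_k\ne0$, the inequality fails.
\end{remark}

\begin{remark}[Retractions]
For a general retraction, \cite[Remark~1]{TKJ} assumes \eqref{eq:whole} outright. In that case \eqref{eq:main} is the known calculation \eqref{eq:square}, and the results below hold unchanged.
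\end{remark}

From now on, write $D=f(x_0)-f^*$, and let $k^*$ minimize $\|g_k\|$ over $0\le k<K$.

\begin{corollary}\label{cor:rates}
Let Assumptions~\ref{as:smooth} and~\ref{as:lower} hold.
\begin{itemize}
\item[(i)] If $\|e_k\|\le C(k+1)^{-1/2-\nu}$ with $\nu>0$, and $\eta_k=\eta\le1/L$ is constant, then
\[
\|g_{k^*}\|^2\le\frac1K\Big(\frac{2D}{\eta}+C^2\Big(1+\frac1{2\nu}\Big)\Big)=\mathcal O(1/K).
\]
\item[(ii)] If $\|e_k\|\le C(k+1)^{-1/2}$ and $\eta_k=1/(4L\log^2(k+2))$, then
\[
\|g_{k^*}\|^2=\mathcal O\big(\log^2(K+2)/K\big).
\]
\end{itemize}
\end{corollary}

\begin{proof}
In both cases $\eta_k\le1/L$; in (ii) this is because $4\log^2 2>1$. Summing \eqref{eq:main} gives
\[
\|g_{k^*}\|^2\sum_{k<K}\eta_k\le2D+\sum_{k<K}\eta_k\|e_k\|^2 .
\]
For (i), use $\sum_{n\ge1}n^{-1-2\nu}\le1+1/(2\nu)$. For (ii), the sum on the left is at least $K/(4L\log^2(K+2))$. The right side is bounded in $K$, since $\sum_{k\ge0}1/((k+1)\log^2(k+2))$ converges.
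\end{proof}

Part (i) with $\eta=1/(3L)$ and part (ii) are the two assertions of \cite[Corollary~1]{TKJ}.

\medskip
\noindent\textbf{Biased stochastic gradients.} Inequality \eqref{eq:main} holds for every realization of a random direction. This gives \cite[Theorem~2]{TKJ}, with the smaller coefficient $\eta_k/2$ on the error.

\begin{corollary}\label{cor:stoch}
Let Assumptions~\ref{as:smooth} and~\ref{as:lower} hold, with $x_0$ and $\eta_k\le1/L$ deterministic. Let $\mathcal F_k$ be the history that determines $x_k$, and suppose that
\[
\mathbb E[\Delta_k\mid\mathcal F_k]=g_k+b_k,\qquad
\mathbb E\big[\|\Delta_k-g_k-b_k\|^2\mid\mathcal F_k\big]\le\sigma_k^2,
\]
where $r_k:=\mathbb E[\|b_k\|^2+\sigma_k^2]$ is finite. Then
\[
\frac{\eta_k}{2}\mathbb E\|g_k\|^2\le\mathbb E[f(x_k)-f(x_{k+1})]+\frac{\eta_k}{2}r_k .
\]
If $\eta_k=\eta$ is constant and $\sum_kr_k<\infty$, then $\min_{k<K}\mathbb E\|g_k\|^2=\mathcal O(1/K)$.
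\end{corollary}

\begin{proof}
The bias--variance decomposition gives $\mathbb E\|e_k\|^2\le r_k$. By \eqref{eq:main}, the bound $f\ge f^*$ and induction, each $f(x_k)$ is integrable. Taking expectations in \eqref{eq:main} proves the first claim. Summing it gives $\sum_{k<K}\mathbb E\|g_k\|^2\le2D/\eta+\sum_kr_k$, which proves the second.
\end{proof}

\subsection{Boundedness of the Iterates}

When the error is small relative to the gradient, \eqref{eq:main} makes the objective monotone. This recovers \cite[Theorem~3]{TKJ}.

\begin{corollary}\label{cor:bounded}
Let Assumptions~\ref{as:smooth} and~\ref{as:lower} hold. Suppose that $\eta_k\le1/L$ and $\|e_k\|\le\delta\|g_k\|$ for all $k$, where $0\le\delta<1$. Then the iterates remain in $\{x:f(x)\le f(x_0)\}$, and hence are bounded if this set is bounded. If $\eta_k=1/L$ for all $k$, then
\[
\|g_{k^*}\|^2\le\frac{2LD}{(1-\delta^2)K}.
\]
\end{corollary}

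\begin{proof}
By \eqref{eq:main}, $f(x_k)-f(x_{k+1})\ge\frac{\eta_k}{2}(1-\delta^2)\|g_k\|^2\ge0$. Sum over $k$.
\end{proof}

\section{RiGD on the Grassmannian}\label{sec:grass}

We show that \eqref{eq:log} can fail under the hypotheses of \cite[Theorem~1]{TKJ}. The Grassmannian $\mathrm{Gr}(1,2)$ of lines in the plane is the circle $\mathbb R/\pi\mathbb Z$, parametrized by the angle $\theta$. Let $f(\theta)=\sin^2\theta$. Since $f''\le2$, the smoothness inequality holds for all pairs of points with $L=2$. Compactness supplies the other assumptions of \cite{TKJ}. Choose
\[
x_0=\pi/4,\qquad\alpha_0=1/L,\qquad\eta_0=1/(3L)=1/6,\qquad\Delta_0=10 .
\]
These are the step parameters of \cite[Corollary~1(i)]{TKJ}, and no hypothesis of that corollary limits the size of a single error.

Here $g_0=1$, and the step $v=-\eta_0\Delta_0=-5/3$ is longer than $\pi/2$. The shortest path from $x_0$ to $x_1$ therefore leaves in the opposite direction:
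\[
w:=\Exp_{x_0}^{-1}(x_1)=\pi-5/3>0 .
\]
Smoothness applied to the pair $(x_0,x_1)$ bounds $f(x_1)-f(x_0)$ by $w+w^2\approx3.65$, whereas \eqref{eq:whole} asserts the bound $v+v^2=10/9$. The latter is true, but it does not follow by substitution. The proof of Theorem~\ref{th:main} follows the geodesic actually traversed and applies to this step without change.

\section{Conclusion}

The descent inequality for RiGD compares the endpoint values of
\[
t\mapsto f\big(\Exp_{x_k}(-t\eta_k\Delta_k)\big)-\frac{\eta_k}{2}\|g_k-t\Delta_k\|^2 .
\]
Examining the largest minimizer of this function replaces both the extension of smoothness to the whole step and the algebra that usually follows it. The main theorem of \cite{TKJ} and its rates then hold on any Riemannian manifold, for step sizes up to $1/L$.

\begin{thebibliography}{99}

\bibitem{AS}
A.~Ajalloeian and S.~U. Stich.
On the convergence of SGD with biased gradients.
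arXiv:2008.00051, 2020.

\bibitem{BAC}
N.~Boumal, P.-A. Absil, and C.~Cartis.
Global rates of convergence for nonconvex optimization on manifolds.
\emph{IMA J. Numer. Anal.}, 39(1):1--33, 2019.

\bibitem{DMR}
Y.~Demidovich, G.~Malinovsky, and P.~Richt\'arik.
Streamlining in the Riemannian realm: Efficient Riemannian optimization with loopless variance reduction.
arXiv:2403.06677, 2024.

\bibitem{FS}
M.~P. Friedlander and M.~Schmidt.
Hybrid deterministic-stochastic methods for data fitting.
\emph{SIAM J. Sci. Comput.}, 34(3):A1380--A1405, 2012.

\bibitem{LBM}
J.~Li, K.~Balasubramanian, and S.~Ma.
Stochastic zeroth-order Riemannian derivative estimation and optimization.
arXiv:2003.11238, 2020.

\bibitem{PAGE}
Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik.
PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization.
In \emph{International Conference on Machine Learning}, 2021. arXiv:2008.10898.

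\bibitem{TKJ}
U.~Talwar, M.~K. Kupinski, and A.~Jalilzadeh.
Riemannian inexact gradient descent for quadratic discrimination.
arXiv:2507.04670, 2025.

\bibitem{Young}
D.~F. Young.
When does unique local support ensure convexity?
\emph{Trans. Amer. Math. Soc.}, 347(4):1323--1329, 1995.

\bibitem{ZDWP}
J.~Zhou, K.~Deng, H.~Wang, and Z.~Peng.
Inexact Riemannian gradient descent method for nonconvex optimization.
arXiv:2409.11181, 2024.

\end{thebibliography}

\end{document}
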